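# On the price of a prior that lives on the Sobolev space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate priors can estimate linear functionals of a Sobolev signal in Gaussian white noise at the minimax rate, but their mass then escapes from the Sobolev space. We prove that the escape is necessary for all priors, Gaussian or not, and we determine the cost of preventing it. A fixed prior that charges the space loses a power of $n$ for almost every functional with coefficients $\pm1$. It loses a power of $\log n$ for the value of the signal at almost every point, and a power of $\log\log n$ at every point. All three bounds are attained. For the values on an arbitrary set of points we find the exact asymptotic constant. Priors depending on $n$ can be minimax for generic functionals only if the mass of Sobolev balls is exponentially small.

*Keywords:* Linear functional; Lower bound; Posterior convergence rate; Sobolev class; Iterated logarithm.

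## 1 Introduction

Consider the Gaussian sequence model

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N, \tag{1}$$

with independent standard normal $\xi_i$ and an unknown signal $\theta\in\ell_2$. Write $P_\theta$ for the law of $X=X^{(n)}$. Through an orthonormal basis, (1) is the white noise model

$$dX(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1. \tag{2}$$

The signal has known Sobolev smoothness $\beta>1/2$. We want to estimate a value $f(t)$, or a functional $\Phi_b(\theta)=\sum_ib_i\theta_i$ with $|b_i|\le1$. For $f(t)$, and for $\Phi_b$ with $b_i=\pm1$, the minimax quadratic risk over a Sobolev ball has order $n^{-(2\beta-1)/(2\beta)}$; see Donoho and Low (1992).

Li and Zhao (2002) found a Gaussian prior that attains this rate but gives the Sobolev space probability zero. They also proved that no fixed Gaussian prior on the space attains the rate. Babenko and Belitser (2009) let the Gaussian prior depend on $n$ and obtained the minimax posterior rate for all $b$ at once. They observed that the prior mass still escapes as $n\to\infty$. For $\ell_2$-loss the same defect is an artefact of Gaussianity, since Zhao (2000) removed it with a mixture of Gaussian priors. This suggests that a better prior should remove it for linear functionals too.

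Several negative results are related to this question. Knapik, van der Vaart and van Zanten (2011) give rates for functionals under Gaussian priors. Arbel, Gayraud and Rousseau (2013) prove a polynomial pointwise loss for a particular sieve prior. Cai, Low and Zhao (2007) show that globally minimax estimators lose a logarithm pointwise. Ritov, Bickel, Gamst and Kleijn (2014), following Bickel and Ritov (2003), show that under a prior supported on a hyperrectangle the posterior mean misses the $\sqrt n$-rate for some bounded functional. Hoffmann, Rousseau and Schmidt-Hieber (2015) treat all priors, but their lower bound concerns how fast the posterior mass outside a ball vanishes, and not the radius of the ball.

In this paper we show that no prior removes the defect. For a prior that does not depend on $n$ and gives the Sobolev space positive probability, the best rates attainable on all Sobolev balls are as follows.

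| Functionals | Best rate for the squared error |
|---|---|
| $\Phi_b$ for almost every $b\in\{-1,1\}^{\mathbb N}$ | $n^{-(2\beta-1)/(2\beta+1)}$ |
| $f(t)$ for almost every $t$ | $(\log n/n)^{(2\beta-1)/(2\beta)}$ |
| $f(t)$ for one given $t$ | $(\log\log n/n)^{(2\beta-1)/(2\beta)}$ |

The first line is a case of a sharp trade-off between prior mass and accuracy, which also holds for priors depending on $n$ (Theorems 1 and 2). The iterated logarithm appears for general normed classes, including Hölder classes (Theorem 3). The last two lines are the extreme cases of a result for an arbitrary set of points, with the exact constant (Theorems 4 and 5).

These losses are not costs of adaptation. The smoothness is known, and a single linear estimator attains the minimax rate on all balls and for all these functionals. The losses arise only because the prior charges the model.

## 2 Preliminaries

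Throughout, $\gamma=(2\beta-1)/(2\beta)$. The norm of $\ell_2$ or $L_2$ is $\|\cdot\|$, and $\theta_I$ is the restriction of $\theta$ to an index set $I$. Positive constants $c,C$ may change from line to line. They do not depend on $n$, $b$, $t$ or the true signal.

Put $\|\theta\|_\beta^2=\sum_i i^{2\beta}\theta_i^2$, and let

$$\Theta_\beta=\{\theta:\|\theta\|_\beta<\infty\},\qquad \Theta_\beta(Q)=\{\theta:\|\theta\|_\beta^2\le Q\}.$$

For point values we use (2) on the circle $\mathbb T=\mathbb R/\mathbb Z$, with distance $|x-t|$. There we put $\|f\|_\beta^2=\sum_{k\in\mathbb Z}(1\vee|k|)^{2\beta}|c_k(f)|^2$, where $c_k(f)$ are the Fourier coefficients. The corresponding space and balls are $H_\beta$ and $H_\beta(Q)$, and $\Phi_t(f)=f(t)$.

A prior $\Pi$ is a Borel probability measure on $\ell_2$. It is *fixed* if it does not depend on $n$. Since priors may charge rough signals, we define $\Phi_b$ and $\Phi_t$ everywhere as upper limits of partial sums. The Bayes estimator is $\hat\Phi=\int\Phi\,d\Pi(\cdot|X)$, with $\hat\Phi=\infty$ if $\Phi$ is not integrable. Let

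$$\Delta_n(\Phi,\Theta,r)=\sup_{\theta_0\in\Theta}E_{\theta_0}\Pi\big(|\Phi(\theta)-\Phi(\theta_0)|>r\,\big|\,X\big),$$

$$\hat\Delta_n(\Phi,\Theta,r)=\sup_{\theta_0\in\Theta}P_{\theta_0}\big(|\hat\Phi-\Phi(\theta_0)|>r\big).$$

The posterior converges with rate $r_n$ over $\Theta$ if $\Delta_n(\Phi,\Theta,L_nr_n^{1/2})\to0$ whenever $L_n\to\infty$. The maximal quadratic risk of $\hat\Phi$ is at least $r^2\hat\Delta_n(\Phi,\Theta,r)$. For Sobolev balls, lower semicontinuity in $\theta_0$ allows both suprema to be taken over a countable dense subset. They are therefore Borel functions of $b$ and of $t$.

Call $E\subset\{2,3,\dots\}$ *thin* if $\sum_{n\in E}(n\log n)^{-1}<\infty$. Thin sets have logarithmic density zero. We write $\lim^*x_n=x$ if $\{n:|x_n-x|>\delta\}$ is thin for every $\delta>0$. In that case a subsequence of $x_n$ converges to $x$.

Let $\mathbb P$ be the law under which $\theta\sim\Pi$, $X\sim P_\theta$ and $\vartheta\sim\Pi(\cdot|X)$, and let $\mathbb E$ be its expectation. Then

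$$(\theta,X)\text{ and }(\vartheta,X)\text{ have the same law under }\mathbb P. \tag{3}$$

Now let $\Pi(A)>0$. Under a law $\mathbb Q$, let $\theta\sim\Pi(\cdot|A)$, $X\sim P_{\theta+g(\theta)}$ and $\vartheta\sim\Pi(\cdot|X)$, where $\|g(\theta)\|\le r$ on $A$. The likelihood ratio $dP_{\theta+g}/dP_\theta$ has second moment $e^{n\|g\|^2}$. By the Cauchy–Schwarz inequality, every event $F$ satisfies

$$\mathbb Q(F)\le\Pi(A)^{-1}e^{nr^2/2}\,\mathbb P(F,\ \theta\in A)^{1/2}. \tag{4}$$

We also consider a general normed space $\mathbb B\subset\ell_2$, with closed balls $\mathbb B(R)$ of radius $R$. Its norm is assumed to dominate $c\|\cdot\|$ and to be Borel when extended by $\infty$. Let $\Phi$ be a Borel function on $\ell_2$ that is linear and bounded on $\mathbb B$. Its modulus is

$$\omega(R,\epsilon)=\sup\{\Phi(g):\|g\|_{\mathbb B}\le R,\ \|g\|\le\epsilon\}=R\,\omega(1,\epsilon/R).$$

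Give $\mathbb B\times\ell_2$ the norm $\max(\|g\|_{\mathbb B}/R,\|g'\|/\epsilon)$, and extend $\Phi$ from the diagonal by the Hahn–Banach theorem. This yields $K\in\ell_2$ and $B\ge0$ such that

$$|\Phi(g)-\langle K,g\rangle|\le B\|g\|_{\mathbb B}\quad(g\in\mathbb B),\qquad BR+\epsilon\|K\|=\omega(R,\epsilon). \tag{5}$$

This is the duality of optimal recovery; see Donoho (1994). For $\epsilon=n^{-1/2}$, the estimator $\langle K,X\rangle$ has risk at most $\omega^2(R,n^{-1/2})$ over $\mathbb B(R)$.

For $\Phi_t$ on $H_\beta$ we need the explicit solution. It goes back to Taikov (1968), and Tsybakov (1998) used it for sharp adaptation. Let $k_*(z)=(1+|z|^{2\beta})^{-1}$. Then

$$I_\beta:=\int_{\mathbb R}k_*=\frac{\pi}{\beta\sin(\pi/(2\beta))},\qquad \int_{\mathbb R}|z|^{2\beta}k_*^2\,dz=(1-\gamma)I_\beta,\qquad\int_{\mathbb R}k_*^2=\gamma I_\beta, \tag{6}$$

where the second formula follows by parts and the third by subtraction. Define

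$$C_\beta^2=\frac{I_\beta}{\gamma^\gamma(1-\gamma)^{1-\gamma}}=\frac{2\pi}{(2\beta-1)^\gamma\sin(\pi/(2\beta))},\qquad \rho(Q,\epsilon)=C_\beta Q^{(1-\gamma)/2}\epsilon^\gamma .$$

Put $K_w(x)=\sum_{k\in\mathbb Z}k_*(kw)e^{2\pi ik(x-t)}$ and $\mathcal Rf=f(t)-\langle K_w,f\rangle$. Riemann sums and the Cauchy–Schwarz inequality give, as $w\to0$,

$$\|K_w\|^2\sim\gamma I_\beta/w,\qquad |\mathcal Rf|\le(1+o(1))\sqrt{(1-\gamma)I_\beta}\;w^{\beta-1/2}\|f\|_\beta, \tag{7}$$

$$|\mathcal Rf|\le Cw^{2\beta-1/2}\|f\|_{2\beta},\qquad \big\|\,|\cdot-t|\,K_w\big\|\le Cw^{1/2}. \tag{8}$$

For the last bound, Parseval's identity shows that the squared norm of $(e^{2\pi i(\cdot-t)}-1)K_w$ is $\sum_k|k_*(kw)-k_*(kw-w)|^2\le w\int(k_*')^2$.

With $w^{2\beta}=\epsilon^2/((2\beta-1)Q)$, relation (7) gives

$$\epsilon\|K_w\|+\sup_{f\in H_\beta(Q)}|\mathcal Rf|\le(1+o(1))\rho(Q,\epsilon),\qquad\epsilon\to0. \tag{9}$$

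In particular, the modulus of $\Phi_t$ satisfies $\omega(\sqrt Q,\epsilon)\le(1+o(1))\rho(Q,\epsilon)$.

## 3 Main results

We begin with arbitrary sequences of priors. "Almost every $b$" refers to independent uniform signs, and dist is the distance in $\ell_2$.

**Theorem 1.** *Let $0\le Q_0<Q$, $M_n\ge n^{1/(2\beta+1)}$ and $M_n=o(n^{1/(2\beta)})$. Suppose that the priors $\Pi_n$ satisfy*

$$\Pi_n\big\{\theta:\ n\,\mathrm{dist}^2(\theta,\Theta_\beta(Q_0))\le M_n\big\}\ge e^{-M_n} \tag{10}$$

*for infinitely many $n$. Then there is $c=c(\beta,Q_0,Q)>0$ such that, for almost every $b\in\{-1,1\}^{\mathbb N}$,*

$$\limsup_{n\to\infty}\Delta_n\big(\Phi_b,\Theta_\beta(Q),cM_n^{1/2-\beta}\big)\ge\frac12 .$$

*The same holds for $\hat\Delta_n$.*

*Proof.* Consider only those $n$ for which (10) holds. Let $A$ be the set in (10), and let $\theta^\circ$ be the metric projection of $\theta$ onto $\Theta_\beta(Q_0)$. For a constant $L\ge1$ to be chosen, put

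$$m=\lceil LM_n\rceil,\qquad I=\{m+1,\dots,2m\},\qquad a=2^{-\beta}(\sqrt Q-\sqrt{Q_0})\,m^{-\beta-1/2}.$$

Under $\mathbb Q$, draw $b$ and $\theta\sim\Pi_n(\cdot|A)$ independently, and set $\theta_0=\theta^\circ+ab_I$. Then draw $X\sim P_{\theta_0}$ and $\vartheta\sim\Pi_n(\cdot|X)$. The choice of $a$ ensures that $\theta_0\in\Theta_\beta(Q)$. Since $n\le(m/L)^{2\beta+1}$, we have for $\theta\in A$

$$na^2\le C/L,\qquad n\|\theta_I\|^2\le Cm/L,\qquad n\|\theta_0-\theta\|^2\le Cm/L, \tag{11}$$

with $C$ independent of $L$. Moreover $na^2m\to\infty$, because $M_n=o(n^{1/(2\beta)})$.

Let $v$ denote either $\vartheta_I$ or its posterior mean $\hat\theta_I$, and put $\eta=1/24$. We first show that, for large $L$,

$$\mathbb Q\big(\|v\|>2\eta\sqrt{m/n}\big)\to0. \tag{12}$$

Take $L$ so large that $na^2\le1$ and $n\|\theta_I\|^2\le\eta^2m/4$ on $A$. Consider the test that rejects when $n\|X_I\|^2>(1+\eta^2/2)m$. The noncentral chi-square law is stochastically increasing in its noncentrality. So we may apply Chernoff's bound to the sums of $(\xi_i+\eta/2)^2$ and of $(\xi_i+\eta)^2$ over $I$.

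This gives an absolute constant $c_1>0$ with the following two properties. For signals in $A$, the test rejects with probability at most $e^{-c_1m}$. For signals with $n\|\theta_I\|^2>\eta^2m$, it accepts with probability at most $e^{-c_1m}$. By (3), the event $F=\{\theta\in A,\ n\|\vartheta_I\|^2>\eta^2m\}$ therefore has $\mathbb P(F)\le2e^{-c_1m}$.

By (3) again, both $\vartheta_I-X_I$ and $X_I-\theta_I$ have mean squared norm $m/n$. Hence $\mathbb E[\|\vartheta_I\|1_F]\le3\sqrt{m/n}\,\mathbb P(F)^{1/2}$. On $\{\theta\in A\}$ we have

$$\|\hat\theta_I\|\le\eta\sqrt{m/n}+\mathbb E\big[\|\vartheta_I\|1_F\,\big|\,\theta,X\big].$$

Using Markov's inequality for the mean, we obtain for both choices of $v$

$$\mathbb P\big(\theta\in A,\ \|v\|>2\eta\sqrt{m/n}\big)\le Ce^{-c_1m/2}.$$

Apply (4) for each $b$, together with (10) and (11). The probability in (12) is then at most $C\exp(Cm/L-c_1m/4)$. Fixing $L$ large enough proves (12).

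Next we show that $v$ misses most of the signal on $I$. Under $\mathbb Q$ and given $(\theta,X,\vartheta)$, the signs $b_i$, $i\in I$, are independent with means $g_i=\tanh(na(X_i-\theta_i^\circ))$. With probability tending to one,

$$\|g\|\le na\big(a\sqrt m+n^{-1/2}\|\xi_I\|\big)\le3a\sqrt{nm}.$$

When also $\|v\|\le2\eta\sqrt{m/n}$, the conditional mean of $\langle b_I,v\rangle$ is at most $6\eta am=am/4$. Its conditional variance is then at most $m/n=o(a^2m^2)$.

On the other hand, $\langle b_I,\theta_{0,I}\rangle$ has mean $am$ and variance at most $Q_0m^{-2\beta}=o(a^2m^2)$. Chebyshev's inequality gives

$$\mathbb Q\big(|\langle b_I,v-\theta_{0,I}\rangle|>am/2\big)\to1. \tag{13}$$

Choose $c$ with $cM_n^{1/2-\beta}\le am/2$, and let $d_n(b)$ be the quantity $\Delta_n$, or $\hat\Delta_n$, in the statement. Let $b'$ be $b$ with the signs on $I$ reversed. The errors for $\Phi_b$ and $\Phi_{b'}$ are either both infinite or differ by $2\langle b_I,v-\theta_{0,I}\rangle$. On the event in (13), one of them exceeds $am/2$ in absolute value. Thus

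$$E_b\min\{1,\ d_n(b)+d_n(b')\}\to1. \tag{14}$$

Suppose the theorem fails. Then, for some $\delta>0$ and $n_0$, the set $\mathcal G=\{b:d_n(b)\le1/2-\delta\text{ for all }n\ge n_0\}$ has positive probability. Approximate $\mathcal G$ by sets that depend on finitely many coordinates. Since $\min I\to\infty$, we get $P(b\in\mathcal G,\ b'\in\mathcal G)\to P(\mathcal G)>0$. This contradicts (14). $\square$

**Corollary 1.** *Let $0\le Q_0<Q$.*

(i) *Let $\Pi$ be fixed, with $\Pi(\Theta_\beta(Q_0))>0$. For almost every $b$, neither the posterior of $\Phi_b$ nor its Bayes estimator has rate $o(n^{-(2\beta-1)/(2\beta+1)})$ over $\Theta_\beta(Q)$.*

(ii) *Suppose that under $\Pi_n$ the posterior, or the Bayes estimator, has the minimax rate over $\Theta_\beta(Q)$ for a set of $b$ of positive probability. Then $\Pi_n(\Theta_\beta(Q_0))\le\exp(-cn^{1/(2\beta)})$ for some $c>0$ and all large $n$.*

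*Proof.* For (i), take $M_n=n^{1/(2\beta+1)}$. If (ii) fails, then (10) holds infinitely often for some admissible $M_n=o(n^{1/(2\beta)})$. For this sequence $n^{\gamma}M_n^{1-2\beta}\to\infty$, so Theorem 1 excludes the minimax rate. $\square$

**Remark 1.** Put $M_n=n\varepsilon_n^2$. Condition (10) follows from the prior mass condition $\Pi_n(\|\theta-\theta^*\|\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$ of Ghosal, Ghosh and van der Vaart (2000), imposed at a single $\theta^*\in\Theta_\beta(Q_0)$. The usual hypothesis for upper bounds in $\ell_2$ thus forces lower bounds for functionals. The idea that a functional can add up the biases of many coordinates below the noise level is present in Ritov et al. (2014).

For the upper bounds we use conjugate priors on a random set of coordinates. Let $u(S)\ge0$ be weights with a finite positive sum, defined on the finite subsets $S$ of a countable index set. Draw $S$ with probability proportional to $u(S)$. Given $S$, draw independently

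$$\theta_\nu\sim\mathcal N(0,\tau_\nu^2)\quad(\nu\in S),\qquad \theta_\nu=0\quad(\nu\notin S). \tag{15}$$

With $s_\nu=n\tau_\nu^2/(1+n\tau_\nu^2)$, the posterior of $S$ is

$$\Pi(S|X)\propto u(S)\prod_{\nu\in S}(1+n\tau_\nu^2)^{-1/2}\exp(ns_\nu X_\nu^2/2). \tag{16}$$

A posterior draw has $\vartheta_\nu=s_\nu X_\nu+\sqrt{s_\nu/n}\,\zeta_\nu$ for $\nu\in S$, with new independent standard normal variables $\zeta_\nu$. Hence, under the true signal $\theta_0$,

$$|\vartheta_\nu-\theta_{0\nu}|\le e_\nu:=(1-s_\nu)|\theta_{0\nu}|+\sqrt{s_\nu/n}\,(|\xi_\nu|+|\zeta_\nu|),\qquad\nu\in S. \tag{17}$$

Write $\|\cdot\|_*$ for the root mean square when $X\sim P_{\theta_0}$ and $(S,\vartheta)$ is drawn from the posterior. The next lemma controls the omitted coordinates. Comparing a set with its enlargement is a device familiar from the analysis of spike and slab priors; see Hoffmann et al. (2015).

**Lemma 1.** *Let $W$ be a nonempty finite index set with $s_*=\min_{\nu\in W}s_\nu\ge1/2$. Let $0<q\le1$, and let $\mathcal S$ be a family of sets $S$ with $u(S\cup W)\ge q\,u(S)$. Put*

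$$\kappa=\log(1/q)+\sum_{\nu\in W}\log\big(2\sqrt{1+n\tau_\nu^2}\big).$$

*Then, for every $\theta_0\in\ell_2$, there is a random variable $Z\ge0$ such that*

$$1_{\{S\in\mathcal S\}}\|\theta_{0,W\setminus S}\|\le\sqrt{2\kappa/(ns_*)}+Z,\qquad \|Z\|_*\le3\sqrt{|W|/n}.$$

*Proof.* Let $Y=\frac n2\sum_{\nu\in W\setminus S}s_\nu X_\nu^2$. For $S\in\mathcal S$, formula (16) gives

$$\Pi(S|X)e^Y\le q^{-1}\Pi(S\cup W|X)\prod_{\nu\in W}(1+n\tau_\nu^2)^{1/2}.$$

The map $S\mapsto S\cup W$ is at most $2^{|W|}$-to-one. Summing over $S$ gives $E[1_{\mathcal S}e^Y|X]\le e^\kappa$, and so $E[1_{\mathcal S}(Y-\kappa)_+]\le1$. Also

$$\|\theta_{0,W\setminus S}\|\le\sqrt{2Y/(ns_*)}+n^{-1/2}\|\xi_W\|.$$

The claim follows with $Z=n^{-1/2}\big(2\sqrt{1_{\mathcal S}(Y-\kappa)_+}+\|\xi_W\|\big)$. $\square$

We can now show that Theorem 1 is sharp throughout its range. The prior in part (i) below is of the type introduced by Zhao (2000).

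**Theorem 2.** *In each of the following cases, and for every $Q>0$,*

$$\sup_{|b_i|\le1}\ \sup_{\theta_0\in\Theta_\beta(Q)}\|\Phi_b(\vartheta)-\Phi_b(\theta_0)\|_*^2=O(M_n^{1-2\beta}).$$

(i) *$M_n=n^{1/(2\beta+1)}$, and the prior is the fixed prior (15) with $\tau_i^2=i^{-2\beta-1}$, $u(\{1,\dots,k\})=e^{-k}$ for $k\ge0$, and $u=0$ otherwise. This prior lives on $\Theta_\beta$.*

(ii) *$n^{1/(2\beta+1)}\le M_n\le n^{1/(2\beta)}$, and all $\theta_i$ are independent $\mathcal N(0,\tau_i^2)$ with $n\tau_i^2=(c_0M_n/i)^{2\beta+1}$, for a small constant $c_0>0$. These priors satisfy (10) with $Q_0=0$ for all large $n$.*

*Proof.* Let $m=\lfloor M_n\rfloor$ in (i) and $m=c_0M_n$ in (ii). In both cases $1-s_i\le\min\{1,(i/m)^{2\beta+1}\}$. Therefore

$$\sum_i(1-s_i)|\theta_{0i}|\le\Big(Q\sum_ii^{-2\beta}(1-s_i)^2\Big)^{1/2}\le Cm^{1/2-\beta}. \tag{18}$$

In case (i), we have $\sum_i\sqrt{s_i/n}\le\sum_i\min(n^{-1/2},\tau_i)\le Cm^{1/2-\beta}$. Thus $\|\sum_ie_i\|_*\le Cm^{1/2-\beta}$. Apply Lemma 1 to all sets $S$, with $W=\{1,\dots,m\}$ and $q=e^{-m}$. Here $\kappa\le Cm$, so

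$$\Big\|\sum_{i\notin S}|\theta_{0i}|\Big\|_*\le C\sqrt m\,\sqrt{m/n}+\sum_{i>m}|\theta_{0i}|\le Cm^{1/2-\beta}.$$

Together with (17), this proves (i).

In case (ii), the bias is bounded by (18). The variance is at most $2\sum_is_i/n\le Cm/n\le Cm^{1-2\beta}$. To check (10), note that for small $c_0$

$$\int e^{-n\|\theta\|^2/2}\,d\Pi_n=\prod_i(1+n\tau_i^2)^{-1/2}\ge\exp\Big(-\frac m2\int_0^\infty\log(1+x^{-2\beta-1})\,dx\Big)\ge e^{-M_n/4}.$$

Hence $\Pi_n(n\|\theta\|^2\le M_n)\ge e^{-M_n/4}-e^{-M_n/2}\ge e^{-M_n}$ for large $n$. $\square$

Theorem 1 leaves open the possibility of tailoring a prior to one functional, or to the point values. The next lemma limits what can be gained in this way. It strengthens the consistency theorem of Doob (1949): at a signal drawn from the prior, the posterior ignores perturbations whose norm is below the iterated logarithm threshold. It ignores larger ones if they can occur in many orthogonal directions.

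**Lemma 2.** *Let $\Pi$ be fixed. Let $A\subset\mathbb B$ be a Borel set with $\Pi(A)>0$ and $\mathbb B$-diameter at most $D$, where $D>0$. Let $0<a<1$, and for large $n$ let*

$$\log\log n\le\lambda_n\le C\log n,\qquad\epsilon_n=\sqrt{2\lambda_n/n}.$$

*For each $n$, let $\mu_n$ be the distribution of an index $t$, and let $h_t\in\mathbb B$ and $\Phi_t$ depend measurably on $t$. Assume that all $\Phi_t$ have the same modulus $\omega$, and that*

$$\|h_t\|\le a\epsilon_n,\qquad(\mu_n\otimes\mu_n)\{(s,t):\langle h_s,h_t\rangle\ne0\}\le C\lambda_ne^{-\lambda_n}\log n. \tag{19}$$

*Under $\mathbb Q_n$, draw $t\sim\mu_n$ and $\theta\sim\Pi(\cdot|A)$ independently, then $X\sim P_{\theta+h_t}$ and $\vartheta\sim\Pi(\cdot|X)$. Then*

$${\lim}^*\ \mathbb Q_n\big(|\Phi_t(\vartheta)-\Phi_t(\theta)|>2\omega(D,4\epsilon_n)\big)=0 .$$

*If $\int\|\theta\|_{\mathbb B}\,d\Pi<\infty$, the same holds with $\hat\Phi_t$ in place of $\Phi_t(\vartheta)$.*

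*Proof.* Let $G\ge0$ be $\Pi$-integrable and zero on $A$, and put $G_n=\int G\,d\Pi(\cdot|X^{(n)})$. We first prove that

$${\lim}^*\ \mathbb Q_n(G_n\ge\eta)=0\qquad\text{for every }\eta>0. \tag{20}$$

Realize $X^{(k)}$ as the average of the first $k$ terms of a sequence of conditionally independent copies of $X^{(1)}$. By sufficiency, $(G_k)$ is a martingale under $\mathbb P$. It converges almost surely to $G(\theta)$, since $\theta$ is the coordinatewise limit of $X^{(k)}$. Define

$$k(n)=\lfloor n/\log^2n\rfloor,\qquad U_n=\{G_{k(n)}\le\eta/2,\ G_n\ge\eta\}.$$

On $U_n$, the martingale completes an upcrossing of $[\eta/2,\eta]$ at some time $\sigma\in(k(n),n]$. For a given $\sigma$, all such $n$ lie in $[\sigma,C\sigma\log^2(2\sigma)]$. The sum of $(n\log\log n)^{-1}$ over $n\ge16$ in this interval is bounded uniformly in $\sigma$. By Doob's upcrossing inequality, the expected number of upcrossings is finite. Therefore

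$$\sum_{n\ge16}\frac{\mathbb P(U_n)}{n\log\log n}<\infty .$$

It follows that, outside a thin set of $n$,

$$\mathbb P(U_n)\le\frac{\log\log n}{\log n}. \tag{21}$$

The likelihood ratio of $\theta+h_t$ to $\theta$ for the first $n$ copies is

$$\Lambda_t=\exp\big(\sqrt n\langle h_t,\xi\rangle-n\|h_t\|^2/2\big),\qquad\xi=\sqrt n(X^{(n)}-\theta).$$

Under $\mathbb Q_n$ and given $t$, its logarithm is normal with mean at most $a^2\lambda_n$ and variance at most $2\lambda_n$. Since $a^2<a$, we have $\mathbb Q_n(\Lambda_t>e^{a\lambda_n})\to0$.

Put $\bar\Lambda=\int\Lambda_t1\{\Lambda_t\le e^{a\lambda_n}\}\,d\mu_n(t)$. In $\mathbb E\bar\Lambda^2$, an orthogonal pair $(h_s,h_t)$ contributes at most $1$, and any other pair contributes at most $e^{a\lambda_n}$. By (19) and $\lambda_n\ge\log\log n$,

$$\mathbb E\bar\Lambda^2\le1+C\lambda_ne^{(a-1)\lambda_n}\log n\le C(\log n)^{(1+a)/2}.$$

Consequently

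$$\mathbb Q_n(U_n)\le o(1)+\Pi(A)^{-1}\big(\mathbb E\bar\Lambda^2\ \mathbb P(U_n)\big)^{1/2},$$

which tends to zero along the $n$ satisfying (21).

For the first $k(n)$ copies, the total variation distance between the laws under $\theta$ and $\theta+h_t$ is at most $\sqrt{k(n)}\,\epsilon_n\to0$. Also $\mathbb P(G_{k(n)}>\eta/2\,|\,\theta\in A)\to0$. Thus $\mathbb Q_n(G_{k(n)}>\eta/2)\to0$, and (20) follows.

Now fix $t$, and take $K,B$ from (5) for the pair $(D,4\epsilon_n)$. Let $V=|\langle K,\vartheta-\theta\rangle|$ and $\bar V=\mathbb E[V|\theta,X]$. If $K\ne0$, then by (3) the variable $\sqrt n\langle K,\vartheta-\theta\rangle/\|K\|$ is, under $\mathbb P$, a difference of two standard normal variables. The Cauchy–Schwarz inequality gives

$$\mathbb E\exp(x\sqrt nV/\|K\|)\le2e^{2x^2},\qquad x>0,$$

and Jensen's inequality gives the same bound for $\bar V$. So each of $V,\bar V$ exceeds $4\epsilon_n\|K\|$ with $\mathbb P$-probability at most $2e^{-4\lambda_n}$. This is trivially true also for $K=0$. By (4), the corresponding $\mathbb Q_n$-probabilities given $t$ are at most $Ce^{-\lambda_n}$.

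Take $G=1_{A^c}$ in (20). Then $\lim^*\mathbb Q_n(\vartheta\notin A)=0$. For $\vartheta\in A$, relation (5) gives $|\Phi_t(\vartheta)-\Phi_t(\theta)|\le BD+V$. This proves the first claim.

For the second claim, take $G(\vartheta)=(\|\vartheta\|_{\mathbb B}+\sup_A\|\cdot\|_{\mathbb B})1_{A^c}(\vartheta)$. When $G_n<D$, the posterior mean of $\|\vartheta-\theta\|_{\mathbb B}$ is at most $2D$. Then (5) gives $|\hat\Phi_t-\Phi_t(\theta)|\le2BD+\bar V$. $\square$

The true signal in Lemma 2 is $\theta+h_t$, while the posterior stays with $\theta$. So the triangle inequality gives the following consequence. If $A+h_t\subset\Theta$ and $\Phi_t(h_t)>r_n+2\omega(D,4\epsilon_n)$ for all $t$ and all large $n$, then

$${\lim}^*\int\Delta_n(\Phi_t,\Theta,r_n)\,d\mu_n(t)=1. \tag{22}$$

Under the moment condition, the same holds for $\hat\Delta_n$.

**Theorem 3.** *Suppose that $\omega(1,\epsilon)\asymp\epsilon^\alpha$ as $\epsilon\to0$, with $0<\alpha<1$. Let $\Pi$ be any fixed prior with $\Pi(\mathbb B)>0$, and let $0<\delta<1$. Then, for all sufficiently large $R$,*

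$${\lim}^*\ \Delta_n\Big(\Phi,\ \mathbb B(R),\ (1-\delta)\,\omega\big(R,\sqrt{2\log\log n/n}\big)\Big)=1 .$$

*If $\int\|\theta\|_{\mathbb B}\,d\Pi<\infty$, the same holds for $\hat\Delta_n$. Thus the rate $n^{-\alpha}$ of linear estimators is missed by at least the factor $(\log\log n)^\alpha$.*

*Proof.* Choose $R_0>0$ such that $A=\mathbb B(R_0)$ has positive prior mass. Put $\lambda_n=\log\log n$ and $a=1-\delta/4$, and let $\mu_n$ be a point mass. The second condition in (19) is then automatic.

Choose $g\in\mathbb B(R)$ with $\|g\|\le\epsilon_n$ and $\Phi(g)\ge a\,\omega(R,\epsilon_n)$, and put $h=ag$. Then $\Phi(h)\ge(1-\delta/2)\omega(R,\epsilon_n)$. If $R\ge4R_0/\delta$, then $A+h\subset\mathbb B(R)$. For large $n$,

$$2\omega(2R_0,4\epsilon_n)\le C(R_0/R)^{1-\alpha}\omega(R,\epsilon_n),$$

with $C$ independent of $R$. For large $R$ the right side is less than $\delta\,\omega(R,\epsilon_n)/2$, and (22) applies. $\square$

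**Remark 2.** Theorem 3 covers every $\Phi_b$ on $\Theta_\beta$ with $\inf_i|b_i|>0$, where $\alpha=\gamma$. It also covers point values on the Hölder space $C^\beta$, where $\alpha=2\beta/(2\beta+1)$. Brown and Low (1996) and Brown, Low and Zhao (1997) showed that superefficiency at one signal must be paid for at nearby signals. In Lemma 2 it is the martingale property of the posterior that forces such a payment and determines its size.

We turn to point values on $H_\beta$. For a nonempty $T\subset\mathbb T$, let $N(T,r)$ be the largest number of points of $T$ with mutual distances at least $r$. Define

$$\lambda_n(T)=\log\log n+\log N(T,n^{-1/(2\beta)}),$$

$$\rho_n^2(Q,T)=\rho^2\Big(Q,\sqrt{2\lambda_n(T)/n}\Big)=\frac{2\pi\,Q^{1/(2\beta)}}{\sin(\pi/(2\beta))}\Big(\frac{2\lambda_n(T)}{(2\beta-1)n}\Big)^{(2\beta-1)/(2\beta)}.$$

**Theorem 4.** *Let $\Pi$ be any fixed prior with $\Pi(H_\beta(Q_0))>0$. Let $Q>Q_0\ge0$ and $0<\delta<1$.*

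(i) *For every nonempty $T\subset\mathbb T$,*

$${\lim}^*\ \sup_{t\in T}\Delta_n\big(\Phi_t,H_\beta(Q),(1-\delta)\rho_n(Q-Q_0,T)\big)=1 .$$

(ii) *Let $0<d\le1$. For all $t$ outside a set of $d$-dimensional Hausdorff measure zero,*

$$\limsup_{n\to\infty}\Delta_n\Big(\Phi_t,\ H_\beta(Q),\ (1-\delta)\rho\big(Q-Q_0,\sqrt{d\log n/(\beta n)}\big)\Big)=1 .$$

*If $\int\|f\|_\beta\,d\Pi<\infty$, both statements also hold for $\hat\Delta_n$.*

*Proof.* Put $Q_1=Q-Q_0$ and $a=1-\delta/4$. Take $\lambda_n=\lambda_n(T)$ in (i) and $\lambda_n=d\log n/(2\beta)$ in (ii), and let $\epsilon_n=\sqrt{2\lambda_n/n}$.

For a function $\varphi$ on $\mathbb R$, let $\mathcal F\varphi(z)=\int\varphi(x)e^{-2\pi izx}dx$ and $|\varphi|_\beta^2=\int|z|^{2\beta}|\mathcal F\varphi(z)|^2dz$. The ratio $\varphi(0)/(\|\varphi\|^\gamma|\varphi|_\beta^{1-\gamma})$ is invariant under dilations and positive multiples. By (6), it equals $C_\beta$ when $\mathcal F\varphi=k_*$. Smooth compactly supported functions are dense in the Sobolev space on $\mathbb R$. So there is such a function with $\|\varphi\|=|\varphi|_\beta=1$ and $\varphi(0)\ge aC_\beta$.

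Let $w=(\epsilon_n^2/Q_1)^{1/(2\beta)}$, and let $h_t$ be the periodization of $a\epsilon_nw^{-1/2}\varphi((\cdot-t)/w)$. For large $n$,

$$\|h_t\|=a\epsilon_n,\qquad h_t(t)\ge a^2\rho(Q_1,\epsilon_n)\ge(1-\delta/2)\rho(Q_1,\epsilon_n).$$

By Riemann sums, $\|h_t\|_\beta^2\to a^2Q_1$.

Since $H_\beta$ is separable, there is $f^*\in H_\beta(Q_0)$ all of whose $H_\beta$-neighbourhoods have positive prior mass. The functions $h_t$ are bounded in $H_\beta$ and tend to zero in $L_2$. Hence their $H_\beta$-inner products with $f^*$ tend to zero uniformly in $t$, and

$$\|f^*+h_t\|_\beta^2\le Q_0+a^2Q_1+o(1).$$

Let $A$ be the $H_\beta$-ball of radius $D/2$ about $f^*$. Since $Q_0+a^2Q_1<Q$, we have $A+h_t\subset H_\beta(Q)$ for small $D$ and large $n$. By (9), we can also take $D$ so small that $2\omega(D,4\epsilon_n)<\delta\rho(Q_1,\epsilon_n)/2$ for large $n$. Thus (22) holds with $r_n=(1-\delta)\rho(Q_1,\epsilon_n)$ for any $\mu_n$ satisfying (19). Note that $h_s$ and $h_t$ are orthogonal unless $|s-t|\le Cw$.

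For (i), let $\mu_n$ be uniform on a largest $n^{-1/(2\beta)}$-separated subset of $T$. This subset has $e^{\lambda_n}/\log n$ points. At most $C(1+wn^{1/(2\beta)})\le C\lambda_n$ of them lie within $Cw$ of a given point. So (19) holds, and (i) follows.

For (ii), suppose that the exceptional set, which is Borel, has positive $d$-dimensional Hausdorff measure. By Frostman's lemma (Mattila (1995), Theorem 8.8), it carries a probability measure $\mu$ that gives mass at most $Cr^d$ to every arc of length $r$. Since $w^d\le C\lambda_ne^{-\lambda_n}$, condition (19) holds with $\mu_n=\mu$. By (22), the integrand tends to one $\mu$-almost everywhere along a subsequence. This contradicts the definition of the exceptional set. $\square$

It remains to attain the bound in part (i). Take an orthonormal basis $\{\psi_\nu\}$ of $L_2(\mathbb T)$ consisting of the constant function and periodized compactly supported wavelets with more than $2\beta$ continuous derivatives. An index $\nu$ has a level $|\nu|=j\ge0$ and a position $x_\nu=k2^{-j}$. The constant function has level and position zero.

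We use the following standard properties; see Giné and Nickl (2016), Chapter 4. For some $C_0\ge1$, the function $\psi_\nu$ vanishes at distance more than $C_02^{-|\nu|}$ from $x_\nu$. Moreover, with $f_\nu=\langle f,\psi_\nu\rangle$,

$$|\psi_\nu|\le C2^{|\nu|/2},\qquad\|f\|_s^2\asymp\sum_\nu2^{2s|\nu|}f_\nu^2\quad(s=\beta,\,2\beta). \tag{23}$$

In particular, at each level only boundedly many $\psi_\nu(t)$ are nonzero.

Call two distinct indices adjacent if their levels differ by at most one and $|x_\nu-x_{\nu'}|\le2^{-\min(|\nu|,|\nu'|)}$. Each index has at most $10$ neighbours. For $|\nu|=j$, put

$$p_\nu=\frac{1}{(j+3)\log^2(j+3)\,N(T,2^{-j})}\quad\text{if }\inf_{t\in T}|x_\nu-t|\le C_02^{-j},$$

and $p_\nu=0$ otherwise. At most $CN(T,2^{-j})$ of the $p_\nu$ at level $j$ are nonzero. Hence $p_\nu\le1$ and $\sum_\nu p_\nu<\infty$.

Let $\Pi_T$ be the prior (15) on the wavelet coefficients with

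$$\tau_\nu=2^{-\beta|\nu|},\qquad u(S)=z^{|S|}\prod_\Gamma\max_{\nu\in\Gamma}p_\nu,\qquad z=1/200, \tag{24}$$

where $\Gamma$ runs over the connected components of $S$, and $u(\emptyset)=1$. Under this prior it is expensive to open a new cluster of coefficients and cheap to extend an existing one. Priors on connected sets of wavelet indices also occur in Bayesian CART; see Castillo and Ročková (2021).

A connected set of size $k$ containing $\nu$ is traced by a walk of length $2k-2$ from $\nu$. There are thus at most $100^k$ such sets, and

$$\sum_Su(S)\le\exp\Big(\sum_\nu p_\nu\sum_{k\ge1}(100z)^k\Big)<\infty .$$

The sum remains finite when $z$ is slightly increased, so $|S|$ has a finite mean. Hence $\Pi_T$ is a fixed prior with $\int\|f\|_\beta^2\,d\Pi_T<\infty$ and $\Pi_T(\{0\})>0$.

Adding an index $\nu$ to $S$ multiplies $u(S)$ by at least $zp_\nu$. If $\nu$ has a neighbour in $S$, the factor is at least $z$. Adding indices one at a time, we get for every finite connected $W$

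$$u(S\cup W)\ge z^{|W|}u(S)\max_{\nu\in W}p_\nu,\qquad\text{and}\qquad u(S\cup W)\ge z^{|W|}u(S)\ \text{ if }S\cap W\ne\emptyset. \tag{25}$$

The following lemma transfers the sharp inequality (9) to a bounded set of wavelet coefficients. Given $\epsilon$, let $J$ be the integer with $2^{-J}\le\epsilon^{1/\beta}<2^{1-J}$. For an integer $L\ge1$, put

$$W=\big\{\nu:\ J-L\le|\nu|\le J+L,\ \ |x_\nu-t|\le2C_02^{(\beta+1)L-J}\big\},\qquad f_W=\sum_{\nu\in W}f_\nu\psi_\nu. \tag{26}$$

**Lemma 3.** *Fix $Q>0$. There are numbers $\delta_L\to0$ such that, for each fixed $L$ and as $\epsilon\to0$, uniformly in $t\in\mathbb T$ and $f\in H_\beta(Q)$,*

$$|f_W(t)|\le(1+\delta_L+o(1))\,\rho(Q,\epsilon)\max\{1,\|f_W\|/\epsilon\}.$$

*Proof.* Take $w$ as in (9), and write $\rho=\rho(Q,\epsilon)$. Then $w\asymp2^{-J}$ and $\rho\asymp2^{-J(\beta-1/2)}$. Decompose $f=f_W+f_-+f_++f_\circ$, where $f_-$ contains the levels below $J-L$ and $f_+$ the levels above $J+L$. We have

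$$f_W(t)=\langle K_w,f_W\rangle+\mathcal Rf-\mathcal Rf_--\mathcal Rf_+-\mathcal Rf_\circ .$$

By (9), the first two terms together are at most $(1+o(1))\rho\max\{1,\|f_W\|/\epsilon\}$ in absolute value. We bound the other three terms with constants independent of $L$.

By (23), $\|f_-\|_{2\beta}\le C2^{(J-L)\beta}$. So (8) gives $|\mathcal Rf_-|\le C2^{-L\beta}\rho$. Next,

$$|\mathcal Rf_+|\le|f_+(t)|+\|K_w\|\,\|f_+\|\le C2^{-L(\beta-1/2)}\rho .$$

Finally, $f_\circ$ vanishes within distance $2^{(\beta+1)L-J}$ of $t$, and $\|f_\circ\|\le C2^{-(J-L)\beta}$. The second bound in (8) gives

$$|\mathcal Rf_\circ|=|\langle K_w,f_\circ\rangle|\le C2^{-J/2}\,2^{J-(\beta+1)L}\,2^{-(J-L)\beta}\le C2^{-L}\rho .\qquad\square$$

**Theorem 5.** *Let $T\subset\mathbb T$ be nonempty and use the prior $\Pi_T$. For every $Q>0$, with $\rho_n=\rho_n(Q,T)$,*

$$\sup_{t\in T}\ \sup_{f_0\in H_\beta(Q)}E_{f_0}\int\big(|f(t)-f_0(t)|-\rho_n\big)_+^2\,\Pi_T(df|X)=o(\rho_n^2).$$

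*Consequently, $\sup_{t\in T}\Delta_n(\Phi_t,H_\beta(Q),(1+\delta)\rho_n)\to0$ for every $\delta>0$. The Bayes estimator has risk at most $(1+o(1))\rho_n^2$, uniformly over $t\in T$ and $H_\beta(Q)$.*

*Proof.* Write $\lambda_n=\lambda_n(T)$ and $\epsilon_n=\sqrt{2\lambda_n/n}$. Fix $L$, and define $J$ and $W$ by (26) with $\epsilon=\epsilon_n$. All bounds below are uniform in $t\in T$ and $f_0\in H_\beta(Q)$. Constants that depend on $L$ are written $C_L$.

We have $\rho_n\asymp2^{J/2}\epsilon_n$ and

$$n\tau_\nu^2\asymp\lambda_n2^{2\beta(J-|\nu|)}. \tag{27}$$

Thus $s_\nu\to1$ uniformly over $|\nu|\le J+L$. Also $J\le C\log n$, and $2^{-J}\ge n^{-1/(2\beta)}$ for large $n$. Therefore

$$\log(1/p_\nu)\le(1+o(1))\lambda_n\qquad\text{if }|\nu|\le J\text{ and }|x_\nu-t|\le C_02^{-|\nu|}. \tag{28}$$

For a posterior draw $(S,f)$, relation (17) gives

$$|f(t)-f_0(t)|\le\sum_\nu e_\nu|\psi_\nu(t)|+\Big|\sum_{\nu\notin S}f_{0\nu}\psi_\nu(t)\Big|. \tag{29}$$

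Since $|f_{0\nu}|\le C\tau_\nu$, we have $\|e_\nu\|_*\le C\min(\tau_\nu,n^{-1/2})$. So the first sum has $\|\cdot\|_*$-norm at most

$$C\sum_j2^{j/2}\min(2^{-j\beta},n^{-1/2})\le Cn^{-\gamma/2}=o(\rho_n).$$

We split the second sum in (29) by levels. By (23), the levels above $J+L$ contribute at most $C2^{-L(\beta-1/2)}\rho_n$.

Suppose next that $|\nu|=j<J-L$ and $\psi_\nu(t)\ne0$. Apply Lemma 1 to the singleton $\{\nu\}$ and all sets $S$, with $q=zp_\nu$. By (27) and (28), $\kappa\le C(\lambda_n+J-j)$. These levels therefore contribute a term of $\|\cdot\|_*$-norm at most

$$C\sum_{j<J-L}2^{j/2}\epsilon_n\sqrt{1+J-j}\le C2^{-L/3}\rho_n .$$

All remaining indices with $\psi_\nu(t)\ne0$ belong to $W$. This set has at most $C_L$ elements. It is connected for large $n$, because at each level it consists of consecutive positions, and the positions nearest to $t$ at successive levels are adjacent. By (27),

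$$\sum_{\nu\in W}\log\big(2\sqrt{1+n\tau_\nu^2}\big)\le C_L(1+\log\lambda_n)=o(\lambda_n).$$

Apply Lemma 1 first to the sets $S$ that meet $W$. By (25) we may take $q=z^{|W|}$, so $\kappa=o(\lambda_n)$. On this event, the contribution of $W$ is at most $C_L2^{J/2}\|f_{0,W\setminus S}\|$. It thus has $\|\cdot\|_*$-norm $o(\rho_n)$.

Apply Lemma 1 now to the sets $S$ disjoint from $W$. By (25) and (28), $\kappa\le(1+o(1))\lambda_n$. On this event,

$$\|f_{0,W}\|\le(1+o(1))\epsilon_n+Z,\qquad\|Z\|_*=o(\epsilon_n),$$

and the contribution of $W$ equals $f_{0,W}(t)$. By Lemma 3, its absolute value is at most $(1+\delta_L)\rho_n$ plus a term of $\|\cdot\|_*$-norm $o(\rho_n)$.

Collecting the bounds, we obtain

$$\big\|(|f(t)-f_0(t)|-\rho_n)_+\big\|_*\le\big(\delta_L+C2^{-L(\beta-1/2)}+C2^{-L/3}+o(1)\big)\rho_n .$$

Let $n\to\infty$ and then $L\to\infty$. The two consequences follow from Markov's and Jensen's inequalities. $\square$

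**Corollary 2.** *For every nonempty $T\subset\mathbb T$,*

$$\min_\Pi\ \sup_{Q>0}\ \limsup_{n\to\infty}\ \sup_{t\in T}\ \sup_{f_0\in H_\beta(Q)}\frac{E_{f_0}(\hat\Phi_t-f_0(t))^2}{\rho_n^2(Q,T)}=1,$$

*where the minimum is over all fixed priors with $\int\|f\|_\beta\,d\Pi<\infty$. It is attained by $\Pi_T$.*

*Proof.* Each such prior charges some $H_\beta(Q_0)$. By Theorem 4, the upper limit is at least $(1-Q_0/Q)^{1/(2\beta)}$ for $Q>Q_0$. This tends to one as $Q\to\infty$. Theorem 5 gives the matching upper bound. $\square$

**Remark 3.** The lower bounds for the posterior need no moment condition, and neither does Theorem 1 for the Bayes estimator. The first moment is used only for the Bayes estimator in Theorems 3 and 4 and Corollary 2. It is finite for every Gaussian prior on $H_\beta$. We do not claim that it can be dropped.

**Remark 4.** The obstruction also affects credible intervals. In the proof of Theorem 4, the posterior of $f(t)$ concentrates on an interval of length $4\omega(D,4\epsilon_n)$. Taking $D$ small makes this length an arbitrarily small fraction of the distance from the interval to the true value. Consider any interval between two fixed posterior quantiles of $f(t)$, dilated about its centre by any fixed factor. Under the assumptions of Theorem 4, its minimal coverage over $H_\beta(Q)$ therefore has $\lim^*$ equal to zero.
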